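# The Natural LP for Facility Location with Hard Capacities Has Gap R + 1 for Every Opening-Cost Ratio R ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric facility location with hard, non-uniform capacities (CFL) when the opening costs lie within a factor $R$ of one another. A well-known example with two facilities and no distances shows that the natural LP relaxation has integrality gap at least $R+1$ on such instances. We ask whether a metric can make the gap any larger. For every $R\ge 2$ it cannot: the gap is exactly $R+1$, and a randomized rounding algorithm attains this ratio in expectation.

For $1\le R<2$ we do not determine the gap, but we place it between $R+1$ and $(R+4)/2$. In particular, for CFL with cardinality facility cost ($R=1$) we obtain a randomized LP-based $5/2$-approximation. This improves Kao's bound of $4$ on the integrality gap and the $(3+\varepsilon)$-approximation of Friggstad and Wu.

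## 1 Introduction

An instance of CFL consists of facilities $\mathcal F$ and clients $\mathcal D$ in a metric space. Facility $i$ can be opened at most once, at cost $o_i$, and can then serve $u_i$ clients. Every client must be assigned to an open facility. The objective is the opening cost plus the total distance from the clients to their facilities.

Pál, Tardos, and Wexler [17] gave the first constant-factor approximation for non-uniform capacities, using local search. Bansal, Garg, and Gupta [4] brought the ratio down to $5$. The natural LP relaxation has an unbounded integrality gap. An, Singh, and Svensson [3] introduced the stronger multi-commodity flow network (MFN) relaxation, and Kao [12] bounded its gap by $9.0927$.

The natural LP behaves much better for cardinality facility cost (CFL-CFC), where all opening costs equal $1$. Levi, Shmoys, and Swamy [13] rounded it with a loss of $5$, and Kao [12] with a loss of $4$. Approximation ratios of $4.562$, $3.732$, and $3+\varepsilon$ for CFL-CFC were obtained by Aardal et al. [1], Dabas, Garg, and Gupta [8], and Friggstad and Wu [9], respectively. The last two are local-search guarantees and do not bound the LP gap.

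Between the two problems lie the instances with all opening costs in $[1,R]$. Let $\mathrm{gap}(R)$ be the supremum of the integrality gap of the natural LP over these instances. Miao and Yuan [15] extended the rounding of [13] to show that $\mathrm{gap}(R)\le 3+(R+\sqrt{R^2+8R})/2$. This bound approaches $R+5$ for large $R$.

For a lower bound, take the example that [12] uses to explain why the partial assignments of the MFN relaxation must saturate facilities, and change its costs. It has $n+1$ clients and two facilities of capacity $n$, all at one point. With opening costs $1$ and $R$ it gives $\mathrm{gap}(R)\ge R+1$. This example is a knapsack instance and makes no use of the metric. Yet distances are a source of loss in all the rounding algorithms above, and they cause a gap of $1.463\ldots$ even without capacities [10]. This suggests a question that we have not seen raised.

> *Do the loss from capacities and the loss from distances compound, or is the two-facility example the worst case for the natural LP?*

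### 1.1 Our Contribution

We show that the two-facility example is the worst case as soon as the opening costs may differ by a factor of two. Throughout, clients have unit demands, capacities are arbitrary positive integers, and the input is rational. Our algorithms are randomized and run in expected polynomial time. They always return a feasible solution.

**Theorem 1.** *For every $R\ge 2$, we have $\mathrm{gap}(R)=R+1$. There is an algorithm whose expected cost on instances with opening costs in $[1,R]$ is at most $R+1$ times the optimum of the natural LP.*

For smaller ratios the same algorithm comes within an additive $1/2$ of the lower bound.

**Theorem 2.** *For $1\le R<2$, we have $R+1\le \mathrm{gap}(R)\le (R+4)/2$, and there is an algorithm that attains the upper bound in expectation. In particular, CFL-CFC has an LP-based $5/2$-approximation, and its natural LP has integrality gap between $2$ and $5/2$.*

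Both upper bounds also hold for the MFN relaxation, which is at least as strong as the natural LP [3]. For all $R<4$ the resulting approximation ratio is below the ratio $5$ of [4]. Whether $\mathrm{gap}(R)=R+1$ for $1\le R<2$ remains open.

**Overview of Algorithms and Techniques.** Suppose that demand may be rerouted through a set $K$ of *hubs*. A basic solution of an LP with one balance constraint per hub has at most $|K|$ fractional facilities, so rounding them up costs at most $R|K|$. Counting arguments of this kind were used by Aardal et al. [1], who group the clients with an uncapacitated solution. They were also used by Kao [12] for his outlier clusters, following work on capacitated covering [7]. We choose the hubs with the recent uncapacitated rounding of Hajiaghayi, Mahdian, and Mirrokni [10]. The opening cost is then $R+1$ times that of the LP, which leaves no slack in Theorem 1. The difficulty is to keep the detours through the hubs cheap without opening anything more.

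Two steps achieve this. First, our hub LP scales the whole load of a facility at once. A facility loaded to a fraction $\rho$ then pays a detour on only a $(1-\rho)$ fraction of its clients. Second, before solving this LP we randomly concentrate the assignment, so that the typical client sits at a heavily loaded facility. The concentration step preserves the expectation of every assignment variable and respects the capacities in every outcome.

For the concentration we use exponential clocks, which An, Norouzi-Fard, and Svensson [2] applied to dynamic facility location without capacities. Hard capacities create an obstacle. When $0<x_{ij}<y_i$, facility $i$ may be unable to take all of the clients that its clock wins. We split the clients so that each has at most one such facility, and we give that facility a separate rule. The analysis then reduces to an inequality about pairs of clients that share a facility.

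**Organization of this paper.** Section 1.2 states the relaxation and the uncapacitated result that we use. Section 2 describes the algorithm and states its guarantee as Theorem 4. Section 3 proves Theorem 4 and derives Theorems 1 and 2.

### 1.2 Preliminaries

We write $c$ for the metric, allow distinct facilities and clients to share a location, and set $z^+=\max\{z,0\}$. Instances are feasible and have at least one client. The natural relaxation is

$$
\begin{aligned}
\min\quad &\sum_i o_iy_i+\sum_{i,j}c_{ij}x_{ij} &&\text{LP-(N)}\\
\text{s.t.}\quad &\sum_i x_{ij}=1 &&\forall j\in\mathcal D,\\
&\sum_j x_{ij}\le u_iy_i &&\forall i\in\mathcal F,\\
&0\le x_{ij}\le y_i\le 1 &&\forall i\in\mathcal F,\ j\in\mathcal D .
\end{aligned}
$$

For a feasible solution $(x,y)$, let

$$
F=\sum_i o_iy_i,\qquad C=\sum_{i,j}c_{ij}x_{ij},\qquad Y=\sum_i y_i,\qquad \bar o=\max_i o_i .
$$

**The lower bound.** In the two-facility example, set $y_1=1$, $y_2=1/n$, $x_{1j}=n/(n+1)$, and $x_{2j}=1/(n+1)$. This solution is feasible and costs $1+R/n$. An integral solution must open both facilities. Letting $n\to\infty$ gives $\mathrm{gap}(R)\ge R+1$ for every $R\ge1$.

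**Uncapacitated rounding.** The following result builds on the iterative rounding of Byrka et al. [6] and its analysis by OpenAI [16].

**Lemma 3** (Hajiaghayi, Mahdian, Mirrokni [10, Theorem 4.1]). *Consider a metric uncapacitated facility location instance with nonnegative opening costs. Let a rational solution of LP-(N) without the capacity constraints be given, not necessarily optimal, with opening cost $F'$ and connection cost $C'$. A deterministic polynomial-time algorithm finds a nonempty set of facilities whose opening cost plus connection cost is at most $F'+(1+2/e)\,C'$.*

## 2 The Rounding Algorithm

Let $(x,y)$ be a rational feasible solution of LP-(N). The algorithm has two modes, given by a parameter pair

$$
(A,B)=(0,\,2)\qquad\text{or}\qquad (A,B)=(1/2,\,3/2).
$$

The mode affects only the choice of the hubs. We discard the facilities that receive no assignment in $x$, which does not increase $F$ or $Y$.

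**Splitting the Clients.** The assignment vector of each client lies in the polytope $\{\xi: 0\le \xi\le y,\ \sum_i\xi_i=1\}$. A vertex of this polytope has at most one coordinate with $0<\xi_i<y_i$. Write the vector as a convex combination of at most $|\mathcal F|+1$ vertices. Replace the client by one *piece* per vertex, at the same location, whose demand is the coefficient of that vertex.

From now on $j$ ranges over pieces. We write $\sigma_j$ for the demand of $j$ and $x_{ij}$ for the coordinates of its vertex. With $C_j=\sum_i c_{ij}x_{ij}$, we have $C=\sum_j\sigma_jC_j$. Define

$$
v_{ij}=\frac{x_{ij}}{y_i}\in[0,1],\qquad n_i=\sum_j\sigma_jv_{ij}\in(0,u_i].
$$

Let $S_j=\{i:x_{ij}=y_i\}$ be the set of *full* facilities of $j$. If some facility has $0<x_{ij}<y_i$, we call it the *partial* facility $w_j$ of $j$. Put

$$
s_j=x_{w_j j},\qquad \eta_j=y_{w_j},\qquad m_j=1-s_j=\sum_{i\in S_j}y_i,\qquad p_j=s_j\eta_j .
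$$

If $j$ has no partial facility, set $s_j=\eta_j=0$ and omit all terms involving $w_j$. In either case $s_j\le\eta_j$ and $m_j>0$.

**Selecting the Hubs.** In the first mode, let $b_j=4p_j/(8-5p_j)$. In the second mode, let $b_j$ be a rational number in $[\psi_j,\psi_j+1/100]$, where $\psi_j=(e^{p_j-1}-1/2)^+$. In both modes define

$$
a_j=\tfrac47\,(B-b_j).
$$

Since $b_j\le 4/3$ in the first mode and $b_j\le 0.51$ in the second, we have $1/3<a_j\le 8/7$.

For each original client $\ell$, let $\alpha_\ell$ be the sum of $\sigma_ja_j$ over its pieces. Form an uncapacitated instance with $\lceil 400\alpha_\ell\rceil$ copies of each client $\ell$, in which every facility costs $400\,\bar o$. Take the fractional solution with opening values $y$ that assigns each copy of $\ell$ to facility $i$ to the extent

$$
\frac1{\alpha_\ell}\sum_{j\text{ a piece of }\ell}\sigma_ja_jx_{ij}.
$$

Apply Lemma 3 to this solution, and let $K$ be the resulting set. The points of $K$ are the *hubs*. They are used only for routing and are not opened at this stage.

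Let $d_i$ and $d_j$ be the distances from $i$ and $j$ to $K$, and let $\delta_{ij}=\min\{d_i,d_j\}$. For each pair $(i,j)$, fix a hub $k(i,j)$ at distance $\delta_{ij}$ from $i$ or from $j$. The triangle inequality gives

$$
c_{i,k(i,j)}+c_{j,k(i,j)}-c_{ij}\le 2\delta_{ij},
\qquad
\delta_{ij}\le d_i\le c_{ij}+d_j. \tag{1}
$$

**Concentrating the Assignment.** Draw independent exponential clocks $Z_i$ with rates $y_i$. For each piece $j$, let $\tau_j=\min_{i\in S_j}Z_i$, and define a new assignment $X$ as follows.

- The partial facility receives $X_{w_jj}=v_{w_jj}$ if $(1-\eta_j)Z_{w_j}<m_j\tau_j$, and $X_{w_jj}=0$ otherwise.
- The full facility that attains $\tau_j$ receives the rest of the piece.

Thus $\sum_iX_{ij}=1$ and $X_{ij}\le v_{ij}$. Define

$$
t_{ij}=\sigma_jX_{ij},\qquad
\rho_i=\frac1{n_i}\sum_j t_{ij}\in[0,1],\qquad
W_i=2\sum_j t_{ij}\delta_{ij}.
$$

Here $\rho_i$ is the relative load of $i$, and $W_i$ bounds the extra cost of routing this entire load through the hubs.

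**Rounding through the Hubs.** Open every facility with $\rho_i>0$ and $W_i\ge o_i$. Let $G=\{i:\rho_i>0,\ W_i<o_i\}$, and compute a basic optimal solution $z^*$ of

$$
\begin{aligned}
\min\quad&\sum_{i\in G}o_iz_i+\sum_{i\in G}\sum_j t_{ij}\Big[z_ic_{ij}+(1-z_i)\,c_{j,k(i,j)}+z_i\Big(\frac1{\rho_i}-1\Big)c_{i,k(i,j)}\Big]&&\text{LP-(H)}\\
\text{s.t.}\quad&\sum_{i\in G}\ \sum_{j:\,k(i,j)=k}t_{ij}\Big(\frac{z_i}{\rho_i}-1\Big)=0&&\forall k\in K,\\
&0\le z_i\le1&&\forall i\in G.
\end{aligned}
$$

Open every $i\in G$ with $z_i^*>0$.

**Final Output.** Return the open facilities, together with a minimum-cost integral assignment of the original clients to them.

**Theorem 4.** *Let $(x,y)$ be a rational feasible solution of LP-(N), with arbitrary nonnegative opening costs. In either mode, the algorithm runs in expected polynomial time and returns a feasible integral solution of expected cost at most*

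$$
(1+A)\,F+\bar o\,Y+(1+B)\,C .
$$

## 3 Proof of Theorem 4

Section 3.1 proves feasibility and isolates a rounding loss $\Lambda_i$ for each facility. Section 3.2 describes the distribution of $X$. Sections 3.3 and 3.4 show, for the two modes respectively, that

$$
\sum_i\mathbb E[\Lambda_i]\ \le\ A\,F+\sum_j\sigma_j\,(a_jd_j+b_jC_j). \tag{2}
$$

Section 3.5 pays for the right-hand side with the choice of the hubs.

**Notation for the proof.** Sums over pairs $(i,j)$ range over those with $x_{ij}>0$. For a fixed facility $i$, the numbers

$$
\omega_{ij}=\frac{\sigma_jv_{ij}}{n_i}=\frac{\sigma_jx_{ij}}{n_iy_i}
$$

form a probability distribution on the pieces. The hubs are chosen before the clocks, so $d_i$, $d_j$, and $\delta_{ij}$ are not random.

### 3.1 The feasibility of the algorithm

The clocks enter only through polynomially many comparisons between rational multiples of two of them. These can be decided in expected polynomial time by revealing the bits of the clocks as needed. The resulting $X$ is rational, and all other steps take polynomial time.

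Define the *rounding loss* of facility $i$ as

$$
\Lambda_i=(1-\rho_i)\min\{o_i,W_i\}.
$$

**Lemma 5.** *For every outcome of the clocks, the algorithm returns a feasible solution of cost at most*

$$
\bar o\,|K|+\sum_i o_i\rho_i+\sum_{i,j}c_{ij}t_{ij}+\sum_i\Lambda_i .
$$

*Proof.* A facility $i\notin G$ with $\rho_i>0$ is open, and we let it keep its assignments $t_{ij}$. Its load is $n_i\rho_i\le u_i$, and its opening cost is $o_i=o_i\rho_i+\Lambda_i$.

The vector $z=(\rho_i)_{i\in G}$ is feasible for LP-(H). At this vector, the bracket in the objective equals

$$
c_{ij}+(1-\rho_i)\big(c_{j,k(i,j)}+c_{i,k(i,j)}-c_{ij}\big).
$$

By (1), the optimum of LP-(H) is therefore at most $\sum_{i\in G}\big(o_i\rho_i+\sum_jc_{ij}t_{ij}+\Lambda_i\big)$.

For $i\in G$ and each piece $j$, send

- $z_i^*t_{ij}$ units from $j$ to $i$,
- $(1-z_i^*)\,t_{ij}$ units from $j$ to the hub $k(i,j)$, and
- $z_i^*(1/\rho_i-1)\,t_{ij}$ units from that hub to $i$.

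The equalities of LP-(H) state that flow is conserved at every hub. Facility $i$ receives $\sum_j t_{ij}z_i^*/\rho_i=n_iz_i^*\le u_i$ units, and receives nothing if it is closed. The cost of this flow is the second sum in the objective.

Shortcutting the hubs gives a fractional assignment of no greater cost. Since demands and capacities are integers, there is an integral assignment that is at least as cheap. Finally, LP-(H) has only $|K|$ constraints besides the bounds on the variables. Hence at most $|K|$ coordinates of $z^*$ are fractional, and rounding them up costs at most $\bar o\,|K|$. ∎

### 3.2 The concentrated assignment

For a pair with $x_{ij}>0$, define

$$
\mu_{ij}=\begin{cases}1-p_j,& i\in S_j,\\ 1,& i=w_j.\end{cases}
$$

We have $y_i\le\mu_{ij}\le1$, because $y_i\le m_j\le 1-p_j$ for $i\in S_j$. The next lemma describes the assignment that a facility receives, given its own clock, by a mixture of exponential densities.

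**Lemma 6.** *For each pair with $x_{ij}>0$, there is a random variable $M_{ij}$, taking at most two values in $(0,1/y_i]$, such that $\mathbb E[M_{ij}]\le 1/\mu_{ij}$ and, for $t>0$,*

$$
\mathbb E[X_{ij}\mid Z_i=t]=v_{ij}\,e^{y_it}\,g_{ij}(t),
\qquad\text{where}\quad
g_{ij}(t)=\mathbb E\big[M_{ij}^{-1}e^{-t/M_{ij}}\big].
$$

*Consequently $\mathbb E[X_{ij}]=x_{ij}$ and $\mathbb E[\rho_i]=y_i$.*

*Proof.* Drop the index $j$ from $s_j,\eta_j,m_j,p_j$. Let $v=s/\eta$ if $j$ has a partial facility, and $v=0$ otherwise.

Suppose that $i=w_j$. The variable $\tau_j$ is exponential with rate $m$ and is independent of $Z_i$. Hence $\mathbb E[X_{ij}\mid Z_i=t]=v\,e^{-(1-\eta)t}$, and we can take $M_{ij}=1$.

Suppose that $i\in S_j$. Then

$$
\mathbb E[X_{ij}\mid Z_i=t]=e^{-(m-y_i)t}\Big(1-v+v\,e^{-\eta mt/(1-\eta)}\Big),
$$

where the last term is absent if $\eta=1$. So $g_{ij}(t)=(1-v)e^{-mt}+v\,e^{-mt/(1-\eta)}$. We can therefore take

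$$
M_{ij}=\frac1m\ \text{ with probability }\frac{1-v}m,
\qquad
M_{ij}=\frac{1-\eta}m\ \text{ with probability }\frac{v(1-\eta)}m .
$$

The probabilities sum to $(1-s)/m=1$, and both values are at most $1/m\le1/y_i$. Moreover,

$$
\mathbb E[M_{ij}]=\frac{1-v+v(1-\eta)^2}{m^2}=\frac{1-2s+p}{m^2}\le\frac1{1-p}.
$$

The last step is the AM–GM inequality for the numbers $1-2s+p$ and $1-p$, whose mean is $m$.

Since $Z_i$ has density $y_ie^{-y_it}$ and $g_{ij}$ integrates to $1$, we get $\mathbb E[X_{ij}]=v_{ij}y_i=x_{ij}$. Summing over the pieces gives $\mathbb E[\rho_i]=y_i$. ∎

### 3.3 The rounding loss in the first mode

Let $q_i=1-y_i$, and put $\varphi_{ij}=2(1-\mu_{ij})/(3+5\mu_{ij})$. Thus $\varphi_{ij}=b_j/2$ for $i\in S_j$, and $\varphi_{ij}=0$ for $i=w_j$. The following lemma controls how often two pieces end up together at a facility that they share.

**Lemma 7.** *If $x_{ij}>0$ and $x_{ij'}>0$, where possibly $j=j'$, then*

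$$
1-\int_0^\infty e^{y_it}g_{ij}(t)\,g_{ij'}(t)\,dt\ \le\ \frac{q_i}{1+q_i}+\varphi_{ij}+\varphi_{ij'} .
$$

*Proof.* Write $y,q,\mu,\mu'$ for $y_i,q_i,\mu_{ij},\mu_{ij'}$. Let $M$ and $M'$ be independent copies of $M_{ij}$ and $M_{ij'}$. The integral equals

$$
\mathbb E\Big[\frac1{M+M'-yMM'}\Big].
$$

On $(0,1/y]^2$, the function inside the expectation is convex and nonincreasing in each argument separately. By Jensen's inequality in each argument and Lemma 6, the integral is at least

$$
H(\mu,\mu'):=\frac{\mu\mu'}{\mu+\mu'-y}.
$$

On $[y,1]^2$ we have

$$
\frac{\partial^2H}{\partial\mu\,\partial\mu'}=\frac{\mu\mu'+(\mu-y)(\mu'-y)}{(\mu+\mu'-y)^3}>0 .
$$

Hence $H(\mu,\mu')\ge H(\mu,1)+H(1,\mu')-H(1,1)$. Since $1-H(1,1)=q/(1+q)$, it remains to show that

$$
H(1,1)-H(\mu,1)=\frac{q(1-\mu)}{(1+q)(\mu+q)}\le\frac{2(1-\mu)}{3+5\mu}.
$$

This is clear for $q=0$. For $q>0$, it follows from $q+\mu/q\ge(1+3\mu)/2$, which we verify in two ranges. If $\mu\le1/3$, then $q+\mu/q\ge q+\mu\ge1\ge(1+3\mu)/2$. If $\mu\ge1/3$, then $q+\mu/q\ge2\sqrt\mu\ge(1+3\mu)/2$, because $(3\sqrt\mu-1)(1-\sqrt\mu)\ge0$. ∎

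**Lemma 8.** *For every facility $i$,*

$$
\mathbb E[\Lambda_i]\le\sum_j\sigma_jx_{ij}\Big[\Big(\frac{2q_i}{1+q_i}+4\varphi_{ij}\Big)d_j+2\varphi_{ij}c_{ij}\Big].
$$

*Proof.* Condition on $Z_i=t$. Each $X_{ij}$ is then a nondecreasing function of the other clocks, and so are $\rho_i$ and $W_i$. Harris's inequality [11] states that a nondecreasing and a nonincreasing function of independent random variables are nonpositively correlated. Therefore

$$
\mathbb E[\Lambda_i\mid Z_i=t]\le\big(1-\mathbb E[\rho_i\mid Z_i=t]\big)\,\mathbb E[W_i\mid Z_i=t].
$$

Substitute Lemma 6, integrate against $y_ie^{-y_it}$, and apply Lemma 7. This gives

$$
\begin{aligned}
\mathbb E[\Lambda_i]
&\le2\sum_j\sigma_jx_{ij}\delta_{ij}\sum_{j'}\omega_{ij'}\Big(1-\int_0^\infty e^{y_it}g_{ij}\,g_{ij'}\,dt\Big)\\
&\le2\sum_j\sigma_jx_{ij}\delta_{ij}\Big(\frac{q_i}{1+q_i}+\varphi_{ij}\Big)
+2\Big(\sum_j\sigma_jx_{ij}\delta_{ij}\Big)\sum_{j'}\omega_{ij'}\varphi_{ij'} .
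\end{aligned}
$$

In the first term we use $\delta_{ij}\le d_j$. In the second we use $\delta_{ij}\le d_i$, so that $\sum_j\sigma_jx_{ij}\delta_{ij}\le n_iy_id_i$. By (1), the second term is then at most

$$
2d_i\sum_{j'}\sigma_{j'}x_{ij'}\varphi_{ij'}\le2\sum_{j'}\sigma_{j'}x_{ij'}\varphi_{ij'}\,(c_{ij'}+d_{j'}).
$$

Adding the two bounds proves the lemma. ∎

**Lemma 9.** *Inequality (2) holds in the first mode.*

*Proof.* Sum Lemma 8 over the facilities and collect the terms of one piece, whose index we drop. After dividing by $\sigma_j$, the terms in $c_{ij}$ add up to at most $bC_j$. Since $2q_i/(1+q_i)\le1$, the coefficient of $d_j$ is at most

$$
m(1+2b)+s\cdot\frac{2(1-\eta)}{2-\eta}
=1+2mb-\frac p{2-\eta}
\le 1+2mb-p\eta=:a'.
$$

We must show that $a'\le a_j$, which is the inequality $\frac74a'+b\le2$. Substituting $b=4p/(8-5p)$ and $m=1-s$,

$$
\frac74a'+b=\frac74+p\Big[\frac{18-14s}{8-5p}-\frac{7\eta}4\Big].
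$$

Since $p=s\eta$, we have

$$
\frac{18-14s}{8-5p}=\frac94-\frac{s(56-45\eta)}{4(8-5p)}\le\frac94-\frac{s(56-45\eta)}{32}.
$$

Maximizing the resulting quadratic in $s$ gives

$$
\frac74a'+b\le\frac74+\eta\,s\Big[\frac{9-7\eta}4-\frac{s(56-45\eta)}{32}\Big]
\le\frac74+\frac{\eta(9-7\eta)^2}{2(56-45\eta)} .
$$

The last fraction is at most $1/4$ exactly when $98\eta^3-252\eta^2+207\eta-56\le0$. With $\eta=2/3+\theta$, this cubic equals

$$
-\frac{26}{27}+\frac53\,\theta-(56-98\theta)\,\theta^2,
$$

which is negative for $\theta\le1/3$. ∎

### 3.4 The rounding loss in the second mode

Here we also use the bound $\Lambda_i\le(1-\rho_i)o_i$, for facilities whose clocks ring early. Define $T_i$ by $e^{-y_iT_i}=1-y_i$, with $T_i=\infty$ if $y_i=1$. Then $T_i\ge1$ and $\Pr[Z_i\le T_i]=y_i$. Let

$$
\lambda_{ij}=\int_{T_i}^\infty g_{ij}(t)\,dt .
$$

By Lemma 6, the expectation of $X_{ij}\mathbf 1[Z_i>T_i]$ is $x_{ij}\lambda_{ij}$.

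**Lemma 10.** *For every facility $i$,*

$$
\mathbb E[\Lambda_i]\le\frac{o_iy_i}2+\sum_j\sigma_jx_{ij}\Big[2\lambda_{ij}d_j+\big(\lambda_{ij}-\tfrac12\big)^+(c_{ij}+d_j)\Big].
$$

*Proof.* On the event $Z_i>T_i$ we use $\Lambda_i\le W_i$. This event contributes at most $2\sum_j\sigma_jx_{ij}\lambda_{ij}d_j$. For the event $Z_i\le T_i$, we consider two cases.

- If $n_id_i\le o_i$, then $\Lambda_i\le2\rho_i(1-\rho_i)\,n_id_i\le o_i/2$. The event contributes at most $o_iy_i/2$.

- If $n_id_i>o_i$, we use $\Lambda_i\le(1-\rho_i)o_i$. Let $\bar\lambda=\sum_j\omega_{ij}\lambda_{ij}$. The expectation of $\rho_i\mathbf 1[Z_i\le T_i]$ is $y_i(1-\bar\lambda)$, and the event has probability $y_i$. So the event contributes at most

$$
o_iy_i\bar\lambda\ \le\ \frac{o_iy_i}2+n_id_iy_i\sum_j\omega_{ij}\big(\lambda_{ij}-\tfrac12\big)^+
\ =\ \frac{o_iy_i}2+d_i\sum_j\sigma_jx_{ij}\big(\lambda_{ij}-\tfrac12\big)^+ .
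$$

The lemma follows from $d_i\le c_{ij}+d_j$. ∎

**Lemma 11.** *Inequality (2) holds in the second mode.*

*Proof.* Fix a piece and drop its index. Let $\mu=1-p$ and $r=\sqrt{1-\eta}$, so that $m=\mu-sr^2$ and $\psi=(e^{-\mu}-1/2)^+$.

We first bound $\lambda_{ij}$ for $i\in S_j$. The bound is a special case of a classical tail estimate for decreasing hazard rates [5], and we include the short argument. For every $M>0$, the inequality $1-1/z\le\ln z$ and the concavity of $z^\mu$ give

$$
e^{\mu-1/M}\le(\mu M)^\mu\le1+\mu(\mu M-1).
$$

Take expectations with $M=M_{ij}$. Since $T_i\ge1$ and $\mu\,\mathbb E[M_{ij}]\le1$, we obtain

$$
\lambda_{ij}\le\mathbb E\big[e^{-1/M_{ij}}\big]\le e^{-\mu}.
$$

For $i=w_j$ we have $\lambda_{ij}=(1-\eta)^{1/\eta}\le r/e<1/2$. The first inequality is trivial for $\eta=1$, and otherwise follows by comparing the power series of the logarithms.

Now sum Lemma 10 over the facilities. The terms $o_iy_i/2$ add up to $F/2$. For the fixed piece, after dividing by $\sigma_j$, the terms in $c_{ij}$ add up to at most $\psi C_j\le bC_j$. The coefficient of $d_j$ is at most

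$$
a':=2\Big(me^{-\mu}+\frac{sr}e\Big)+m\psi .
$$

Using $p\ge s^2$ and $se^{-s^2}\le1/\sqrt{2e}$, we have

$$
me^{-\mu}+\frac{sr}e=\mu e^{-\mu}+\frac se\big(r-r^2e^{p}\big)
\le\mu e^{-\mu}+\frac{se^{-s^2}}{4e}\le\mu e^{-\mu}+0.04 .
$$

Together with $m\le\mu$, this yields

$$
\frac74a'+\psi\le0.14+\max\Big\{\frac72\mu e^{-\mu},\ h(\mu)\Big\},
\qquad
h(\mu)=\Big(1+\frac{21}4\mu\Big)e^{-\mu}-\frac12-\frac78\mu .
$$

The first entry of the maximum is at most $7/(2e)<1.29$. The function $h$ is concave on $[0,1]$, since $h''(\mu)=\frac14(21\mu-38)e^{-\mu}$. It satisfies $h(1/2)<1.262$ and $0<h'(1/2)<0.111$. Its tangent at $1/2$ thus shows that $h<1.32$ on $[0,1]$.

Hence $\frac74a'+b\le1.46+0.01<\frac32$, which means that $a'\le a_j$. ∎

### 3.5 The overall guarantee

It remains to bound the cost of the hubs.

**Lemma 12.** *In both modes,*

$$
\bar o\,|K|+\sum_j\sigma_ja_jd_j\le\bar o\,Y+\sum_j\sigma_j(B-b_j)\,C_j .
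$$

*Proof.* Since $\alpha_\ell>1/3$, the number of copies of client $\ell$ lies between $400\alpha_\ell$ and $403\alpha_\ell$. The fractional solution given to Lemma 3 is feasible for the uncapacitated LP, because each client's assignment is a convex combination of those of its pieces. Its opening cost is $400\,\bar o\,Y$, and its connection cost is at most $403\sum_j\sigma_ja_jC_j$. Dividing the conclusion of Lemma 3 by $400$ gives

$$
\bar o\,|K|+\sum_j\sigma_ja_jd_j\le\bar o\,Y+\frac{403}{400}\Big(1+\frac2e\Big)\sum_j\sigma_ja_jC_j .
$$

The factor in front of the last sum is less than $7/4$, and $\frac74a_j=B-b_j$. ∎

By Lemma 6, we have $\mathbb E\sum_io_i\rho_i=F$ and $\mathbb E\sum_{i,j}c_{ij}t_{ij}=C$. Combining Lemma 5, inequality (2), and Lemma 12, the expected cost of the output is at most

$$
(1+A)F+C+\bar o\,|K|+\sum_j\sigma_j(a_jd_j+b_jC_j)\ \le\ (1+A)F+\bar o\,Y+(1+B)\,C .
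$$

This proves Theorem 4. ∎

**Proof of Theorems 1 and 2.** The lower bounds were shown in Section 1.2. Let $(x,y)$ be optimal for LP-(N) on an instance with opening costs in $[1,R]$. Then $\bar o\,Y\le RF$, so the two modes have expected costs at most

$$
(R+1)F+3C\qquad\text{and}\qquad\Big(R+\frac32\Big)F+\frac52\,C .
$$

For $R\ge2$, the first bound is at most $(R+1)(F+C)$. This proves Theorem 1.

For $1\le R<2$, run both modes and keep the cheaper solution. Its expected cost is at most $R-1$ times the first bound plus $2-R$ times the second. This combination equals $\frac{R+4}2\,(F+C)$, which proves Theorem 2. ∎
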